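# Aubin Property and Uniqueness of Critical Points for Separable, Low-Dimensional and Spectral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the critical point map of a canonically perturbed program $\min f(x)+h(g(x))$ with $C^2$ data and a block separable closed convex function $h$. We prove that the Aubin property makes this map locally single-valued and Lipschitz, at every critical point, if each block is a convex function of one variable or the indicator of a closed convex set in $\mathbb R^2$, a closed convex cone in $\mathbb R^3$, an $\ell_p$ cone or a $C^2$-cone reducible set. This includes exponential and power cone programming. No directional differentiability is assumed, and the three dimension bounds are sharp. A transfer principle extends the result to functions of the eigenvalues or singular values of real matrices. If each dimension bound is raised by one, the Aubin property still implies that critical points are isolated, and it implies uniqueness at local minimizers.

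**Keywords** Aubin property · Strong regularity · Exponential and power cones · Spectral functions · Branch set

**Mathematics Subject Classification** 49K40 · 90C31 · 49J53 · 90C22

## 1 Introduction

We consider the canonically perturbed program

$$P(p),\ p=(a,b):\qquad \min_x\ f(x)-\langle a,x\rangle+h(g(x)-b), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$ functions and $h:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is closed, proper and convex. If $h$ is the indicator of a set $K$, the last term is the cone constraint $g(x)-b\in K$. The *Karush-Kuhn-Tucker (KKT) conditions* are

$$F(x)+Dg(x)^*\lambda=a,\qquad \lambda\in\partial h(g(x)-b), \tag{2}$$

with $F=Df$. Except where minimizers are mentioned, $F$ may be any $C^1$ function, so variational conditions are included. The solutions $(x,\lambda)$ of (2) are the *critical points*, and they form the set $\Sigma(p)$.

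The map $\Sigma$ has the *Aubin property* at $(0,\bar s)\in\operatorname{gph}\Sigma$ if there are neighborhoods $U$ of $0$ and $V$ of $\bar s$ and a constant $\kappa$ such that

$$\operatorname{dist}(s,\Sigma(p'))\le\kappa\|p-p'\|\qquad\text{for all } p,p'\in U,\ s\in\Sigma(p)\cap V.$$

It is *locally single-valued and Lipschitz* if, in addition, $U$ and $V$ can be chosen so that $\Sigma(p)\cap V$ is a singleton for all $p\in U$.

Klatte and Kummer [12] asked when the first property implies the second. They showed that, for an arbitrary closed convex set $K$, the Aubin property forces constraint nondegeneracy, and that it forces uniqueness in convex programs. Dontchev and Rockafellar [6] had proved the implication for polyhedral $K$. Chen et al. proved it at local minimizers of second-order cone programs [3] and semidefinite programs [4]. Ma and Sun [16] then obtained it at all critical points when $K$ is $C^2$-cone reducible, that is, locally $C^2$-diffeomorphic to a convex cone near its vertex. They also gave a counterexample with a convex set $K\subset\mathbb R^3$.

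Less is known without reducibility. Gfrerer and Outrata [9] prove the implication when $\partial h$ is strictly proto-differentiable. For definable prox-regular functions under tilt perturbations, Ouyang and Milzarek [18] characterize uniqueness under the Aubin property by an Euler characteristic that depends on the problem data. They deduce the definable case of a conjecture of Drusvyatskiy, Mordukhovich and Nghia [7], according to which the implication holds at local minimizers.

Some standard cones are not reducible. The exponential cone and the power cones with exponent different from $1/2$ have boundary points where the tangent cone is a half-space but the boundary is not $C^2$. The same is true of their polars. A further difficulty is that the degree arguments of [16,18] need isolated solutions. These come from definability, or from Fusek's theorem [8], which assumes directional differentiability. Both can fail already for convex functions of one variable.

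Our main result, Theorem 2, proves the implication at every critical point when $h$ is a direct sum of any number of blocks of the following kinds:

- arbitrary closed convex functions of one variable;
- indicators of arbitrary closed convex sets in $\mathbb R^2$ or cones in $\mathbb R^3$;
- indicators of $\ell_p$ cones or of epigraphs of finite separable convex functions;
- spectral versions of these, such as Schatten norm cones and trace functions;
- indicators of $C^2$-cone reducible sets.

Example 1 shows that none of the three dimension bounds can be raised. If each is raised by one, Theorem 3 shows that critical points remain isolated and that the implication remains true at local minimizers. We do not settle the conjecture of [7] for general $h$.

The use of discrete open maps for this question is due to Ma and Sun [16]. The idea that branching is decided in codimension two goes back, for piecewise smooth maps, to Kuntz and Scholtes [14]. Here it is applied to general Lipschitz maps by means of the theory of quasiregular mappings.

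Section 2 collects the known results we need. Section 3 develops a calculus for blocks, and section 4 proves the transfer principle for spectral functions. Section 5 contains the main theorem, a determinant test and the example. Section 6 treats the larger blocks.

## 2 Preliminaries

We write $P_h=(I+\partial h)^{-1}$ for the proximal map. For a closed convex set $K$, the symbols $\Pi_K$, $T_K$ and $N_K$ denote the projection, the tangent cone and the normal cone. The polar of a cone $C$ is $C^-$. Recall that $\Pi_C+\Pi_{C^-}=I$, and that $\Pi_K$ has the directional derivative $\Pi_{T_K(z)}$ at each $z\in K$ [22].

Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$. We call $\Phi$ *regular* at $\bar w$ if $\Phi^{-1}$ has the Aubin property at $(\Phi(\bar w),\bar w)$. Equivalently, for some $\kappa$,

$$\operatorname{dist}(w,\Phi^{-1}(p))\le\kappa\|\Phi(w)-p\|\qquad\text{for }(w,p)\text{ near }(\bar w,\Phi(\bar w)). \tag{3}$$

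Then $\Phi$ is open near $\bar w$ and regular at all nearby points, and $\|D\Phi(w)^{-1}\|\le\kappa$ at nearby points of differentiability. We call $\Phi$ *strongly regular* at $\bar w$ if it is also injective near $\bar w$.

We call $\bar w$ *isolated* if it is an isolated point of $\Phi^{-1}(\Phi(\bar w))$. In this case (3) gives

$$\|w-\bar w\|\le\kappa\|\Phi(w)-\Phi(\bar w)\|\qquad\text{for } w \text{ near } \bar w, \tag{4}$$

and the local degree $\operatorname{ind}(\Phi,\bar w)$ is defined. By (4), adding a continuous term of order $o(\|w-\bar w\|)$ keeps $\bar w$ isolated and preserves the index. The map $\Phi$ is *discrete* if all points are isolated.

The substitution $z=g(x)-b+\lambda$ turns (2) into the equation

$$\Phi(x,z):=\begin{pmatrix}F(x)+Dg(x)^*(z-P_h(z))\\ g(x)-P_h(z)\end{pmatrix}=\begin{pmatrix}a\\ b\end{pmatrix}. \tag{5}$$

The change $(p,x,\lambda)\mapsto(p,x,z)$ is a diffeomorphism. So $\Sigma$ has the Aubin property exactly when $\Phi$ is regular, and it is locally single-valued and Lipschitz exactly when $\Phi$ is strongly regular.

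**Proposition 1** ([11, Cor. 4.4]) *Regularity and strong regularity at $\bar w$ are unchanged by adding a function whose Lipschitz constant on the ball of radius $r$ about $\bar w$ tends to zero with $r$.*

**Proposition 2** (Ma and Sun [16]) *Let $S$ be a closed convex set that is $C^2$-cone reducible at each of its points, and let $G$ be $C^1$. The solution map of $p\in G(w)+N_S(w)$ is locally single-valued and Lipschitz wherever it has the Aubin property.*

**Proposition 3** *Let $V\subset\mathbb R^N$ be open and connected, and let $\Phi:V\to\mathbb R^N$ be locally Lipschitz and regular at every point.*

1. *If $\Phi$ is discrete, then its index is nonzero and has one sign on $V$. In particular, $\det D\Phi$ has one sign wherever it exists. Moreover, $\Phi$ is strongly regular exactly at the points of index $\pm1$.*
2. *If $\det D\Phi$ has one sign almost everywhere, then $\Phi$ is discrete.*
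3. *If $\Phi$ is discrete and $N\ge2$, then the branch set $\{w:|\operatorname{ind}(\Phi,w)|\ge2\}$ is either empty or has positive Hausdorff measure $\mathcal H^{N-2}$.*

Part 1 is the theory of discrete open maps [21], [19, §I.4]. Part 2 is Reshetnyak's theorem [19, Thm. I.4.1]: the bounds on $D\Phi$ and its inverse make $\Phi$ locally quasiregular, possibly after a reflection. (For $N=1$, an open map is injective.) For part 3, the image of a nonempty branch set has positive $\mathcal H^{N-2}$ measure [17], [19, Prop. III.5.3], and $\Phi$ is locally Lipschitz.

## 3 Block systems under the Aubin property

Let $P:\Omega\to\mathbb R^k$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^m$. A *$P$-system* is a locally defined map

$$\Phi(x,z)=H(x,z,P(z))\in\mathbb R^{n+m},\qquad x\in\mathbb R^n,\ z\in\Omega,$$

where $n\ge0$ and $H$ is $C^1$. Thus (5) is a $P_h$-system. We call $P$

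- *isolating* if every point at which a $P$-system is regular is isolated;
- *rigid* if every $P$-system is strongly regular wherever it is regular;
- *stably rigid* if $Q\times P$ is rigid for every rigid map $Q$.

Each of these properties implies the one before it, and all three are local in $z$. Every $C^1$ map is stably rigid, and products of stably rigid maps are stably rigid. By Proposition 1 and (4), it suffices to test linear functions $H$. We do so in the proofs below.

**Remark 1** (Change of variables). Suppose that an open piece of the graph of $\tilde P$ has a bi-Lipschitz parametrization

$$(v,z)\mapsto\Theta(v,z,P(z)),$$

where $\Theta$ is $C^1$ and $(v,z)$ ranges over an open set. Substitution turns $\tilde P$-systems into $P$-systems, and $(Q\times\tilde P)$-systems into $(Q\times P)$-systems. Hence on this piece $\tilde P$ inherits each of the three properties from $P$. For $\tilde P=P_h$ we may parametrize $\operatorname{gph}\partial h$ instead, since the two graphs are linearly isomorphic. In particular, invertible affine changes of the argument of $h$ preserve all three properties.

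**Remark 2** (Reducible sets). If $K$ is $C^2$-cone reducible, then $\Pi_K$ is rigid. Indeed, a linear $\Pi_K$-system reads $Lx+Ay+B\nu=p$ with $\nu\in N_K(y)$. Consider the generalized equation

$$p=Lx+Ay+B\lambda,\qquad q\in-\lambda+N_K(y)$$

for $(x,\lambda,y)\in\mathbb R^{n+m}\times K$. With $\nu=\lambda+q$, this is the given system with right-hand side $p+Bq$. So Proposition 2 applies.

The first lemma allows us to differentiate one block while leaving the others unchanged.

**Lemma 1** *Let $G$ and $E$ be locally Lipschitz, and let $G(w)+E(z)$ be regular at $(w_0,z_0)$. If $E$ is directionally differentiable at $z_0$, then $G(w)+E'(z_0;\zeta)$ is regular at $(w,\zeta)=(w_0,0)$.*

*Proof* We use limiting subdifferentials. By the Mordukhovich criterion and separability [20, 9.24, 9.43, 10.5], the assumed regularity means that no $\eta\ne0$ satisfies both

$$0\in\partial\langle\eta,G\rangle(w_0)\qquad\text{and}\qquad 0\in\partial\langle\eta,E\rangle(z_0).$$

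Put $u=\langle\eta,E\rangle$. The functions $u_r(\zeta)=(u(z_0+r\zeta)-u(z_0))/r$ converge locally uniformly to $u_0=u'(z_0;\cdot)$, and $\partial u_r(\zeta)=\partial u(z_0+r\zeta)$. Subgradients of the limit are limits of subgradients [20, 8.47]. Hence $\partial u_0(0)\subset\partial u(z_0)$, and the criterion holds for the new map. □

**Lemma 2** (One variable). *Every locally Lipschitz map of one real variable is stably rigid.*

*Proof* Let $P$ be such a map and let $Q$ be rigid. A linear $(Q\times P)$-system has the form $\Phi(w,t)=G(w)+E(t)\in\mathbb R^N$, where $w\in\mathbb R^{N-1}$ collects the free variables and the argument of $Q$. Suppose $\Phi$ is regular at $(\bar w,\bar t)$.

Choose a point $t_0$ at which $E$ is differentiable, so close to $\bar t$ that $\Phi$ is regular at $(\bar w,t_0)$. Put $e=E'(t_0)$. By Lemma 1, the $Q$-system

$$\Psi(w,\tau)=G(w)+\tau e$$

is regular at $(\bar w,0)$. It is therefore injective near this point, and $e\neq0$.

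Let $\pi$ be the orthogonal projection onto $e^\perp$. If $w,w'$ are close to $\bar w$ and $\pi G(w)=\pi G(w')$, then $\Psi(w,0)=\Psi(w',\tau)$ for a small $\tau$, so $w=w'$. It follows that

$$(w,t)\mapsto(u,t):=(\pi G(w)+\pi E(t),\,t)$$

is injective near $(\bar w,\bar t)$. By invariance of domain it is a local homeomorphism.

In these coordinates $\Phi$ becomes $u+\chi(u,t)e$, with a continuous scalar function $\chi$ on a product $U\times J$, where $J$ is an interval. For each open $J'\subset J$, the image of $U\times J'$ is open, and its slice over $u$ is $\chi(u,J')$. Thus $\chi(u,\cdot)$ is open, and hence strictly monotone. So $\Phi$ is injective near $(\bar w,\bar t)$. □

**Lemma 3** (Directional derivatives). *Let $Z$ be closed in $\Omega$. Suppose that $P$ is directionally differentiable at each $z\in Z$ and that $P'(z;\cdot)$ is stably rigid. If $P$ is stably rigid (resp. isolating) on $\Omega\setminus Z$, then it is stably rigid (resp. isolating) on $\Omega$.*

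*Proof* Let $Q$ be rigid, and let $\Phi(w,z)=G(w)+E(z)$ be a linear $(Q\times P)$-system that is regular on a ball $V$. Take $(w_0,z_0)\in V$ with $z_0\in Z$.

By Lemma 1, the map $G(w)+E'(z_0;z-z_0)$ is regular at $(w_0,z_0)$, and by assumption it is then strongly regular. It differs from $\Phi$ by a constant and a term of order $o(\|z-z_0\|)$. Hence $(w_0,z_0)$ is isolated for $\Phi$ and has index $\pm1$. Omitting $Q$, we obtain the assertion on isolating maps.

If $P$ is stably rigid off $Z$, the remaining points of $V$ are also isolated with index $\pm1$. Part 1 of Proposition 3 gives strong regularity. □

The next lemma needs no differentiability at all. Let $M\subset\Omega$ be a $C^1$ submanifold of codimension two. We say that $P$ is *affine on circles* around $M$ if each $z\in M$ has a plane $W$, complementary to the tangent space of $M$ at $z$, with the following property: for each small $r>0$, the map $P$ agrees with some affine map on the circle $\{z+\omega:\omega\in W,\ \|\omega\|=r\}$.

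**Lemma 4** (Removable sets). *Let $Z$ be closed in $\Omega$ and a finite union of $C^1$ submanifolds of codimension at least two. Suppose that $P$ is affine on circles around those of codimension two. If $P$ is isolating, rigid or stably rigid on $\Omega\setminus Z$, then it has the same property on $\Omega$.*

*Proof* The assumptions on $Z$ carry over from $P$ to $Q\times P$, so only the first two properties need proof. Let $\Phi$ be a linear $P$-system that is regular on a ball $V\subset\mathbb R^N$, and put $\tilde Z=\mathbb R^n\times Z$.

*Step 1: discreteness.* The open set $V\setminus\tilde Z$ is connected and has full measure in $V$, and $\Phi$ is discrete on it. By parts 1 and 2 of Proposition 3, $\Phi$ is discrete on $V$. This proves the assertion on isolating maps. After a reflection we may assume that all indices are positive.

*Step 2: choice of a branch point.* Now let $P$ be rigid off $Z$, and suppose that the branch set is nonempty. It lies in $\tilde Z$ and has positive $\mathcal H^{N-2}$ measure. The index is upper semicontinuous, hence measurable. So there are a piece $M$ of $\tilde Z$ of codimension two and an integer $k\ge2$ such that

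$$M_k=\{w\in M\cap V:\operatorname{ind}(\Phi,w)=k\}$$

has positive measure in $M$. Choose a density point $w_0\in M_k$ at which $\Phi|_M$ is differentiable.

Take a closed ball $D$ about $w_0$ that contains no other preimage of $\Phi(w_0)$. For $p$ near $\Phi(w_0)$, the indices of the preimages of $p$ in $D$ add up to $k$. Hence each $w'\in M_k$ near $w_0$ is the only preimage of $\Phi(w')$ in $D$. By (3),

$$\|w-w'\|\le\kappa\|\Phi(w)-\Phi(w')\|\qquad\text{for all } w\in V,\ w'\in M_k\text{ near }w_0. \tag{6}$$

*Step 3: rescaling.* Along some sequence $r_j\downarrow0$, the maps $u\mapsto(\Phi(w_0+r_ju)-\Phi(w_0))/r_j$ converge locally uniformly to a Lipschitz map $\Psi$. On the tangent space $T$ of $M$ at $w_0$, this limit is a linear map $A$. Since $w_0$ is a density point, each $\tau\in T$ is a limit of points $(w_j'-w_0)/r_j$ with $w_j'\in M_k$. Thus (6) gives

$$\|u-\tau\|\le\kappa\|\Psi(u)-A\tau\|\qquad\text{for all }u\in\mathbb R^N,\ \tau\in T. \tag{7}$$

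In particular, $A$ is injective and $\Psi$ vanishes only at $0$. By uniform convergence, $\operatorname{ind}(\Psi,0)=k$.

*Step 4: computing the index.* Write $\mathbb R^N=T\oplus W$, where $W$ is the plane given by the assumption. Let $\pi$ be the orthogonal projection onto the plane $(AT)^\perp$. By (7), $\pi\Psi(\tau+\omega)\ne0$ for all $\tau\in T$ and $0\neq\omega\in W$. Consider the homotopy

$$\Psi_s(\tau+\omega)=A\tau+s(I-\pi)\big(\Psi(\tau+\omega)-A\tau\big)+\pi\Psi(s\tau+\omega),\qquad 0\le s\le1.$$

At a zero of $\Psi_s$, the last term vanishes, so $\omega=0$. The remaining terms then equal $A\tau$, so $\tau=0$.

We have $\Psi_1=\Psi$ and $\Psi_0(\tau+\omega)=A\tau+\pi\Psi(\omega)$. Therefore $k$ is the absolute value of the winding number of $\pi\Psi$ on the unit circle of $W$. On this circle $\pi\Psi$ is a uniform limit of affine maps, so it is affine. Its winding number is thus $0$ or $\pm1$, which contradicts $k\ge2$. □

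## 4 A transfer principle for spectral functions

Let $\varphi(u,\xi)$ be a closed proper convex function on $\mathbb R^l\times\mathbb R^d$, with $l\ge0$. We consider two kinds of *spectral lift* $h$ of $\varphi$.

- **(E)** $\varphi$ is invariant under permutations of $\xi$, and $h(u,X)=\varphi(u,\operatorname{eig}X)$ for real symmetric $d\times d$ matrices $X$.
- **(S)** $\varphi$ is invariant under permutations and sign changes of $\xi$, and $h(u,X)=\varphi(u,\sigma(X))$, where $\sigma(X)$ lists the singular values of a real $d\times e$ matrix $X$ with $d\le e$.

Matrices carry the Frobenius norm. In both cases $h$ is closed and convex, and

$$P_h(u,U\operatorname{diag}(\xi)V^*)=(u',U\operatorname{diag}(\xi')V^*),\qquad\text{where }(u',\xi')=P_\varphi(u,\xi). \tag{8}$$

Here $U$ and $V$ have orthonormal columns, and $V=U$ in case (E). These are standard consequences of the trace inequalities of Fan and von Neumann [15]; the variable $u$ does not affect the argument.

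We call $(u,\xi)$ *simple* in case (E) if the $\xi_i$ are distinct. In case (S) we call it simple if the $|\xi_i|$ are distinct and, when $d<e$, nonzero.

**Theorem 1** (Transfer principle). *Let $h$ be a spectral lift of $\varphi$. Then $P_h$ is isolating, rigid or stably rigid if and only if $P_\varphi$ has the same property on the open set of simple points.*

*Proof* Near a matrix with simple spectrum, the map

$$(v,\xi)\mapsto U(v)\operatorname{diag}(\xi)V(v)^*$$

is a local diffeomorphism, where $v$ is a smooth coordinate for the frames. By (8), the graph of $P_h$ and the product of $\operatorname{gph}P_\varphi$ with the $v$-space parametrize each other there as in Remark 1. The free variable $v$ affects none of the three properties, since one may append an equation $v=q$. This proves the only-if part, and it proves the if part outside the closed semialgebraic set $Z$ of points with non-simple spectrum.

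We now apply Lemma 4. Apart from a semialgebraic set of codimension at least three, $Z$ consists of the following manifolds of codimension two. We describe each in frames that diagonalize the given matrix $X$.

*Case (E), with one double eigenvalue and all others simple.* The tangent matrices are those whose corresponding $2\times2$ block is a multiple of the identity. Let $W$ be the plane of symmetric traceless matrices supported in that block. Its circles consist of the matrices $rR$, where $r$ is fixed and $R$ runs through the reflections of $\mathbb R^2$.

The spectrum of $X+rR$ depends only on $r$. By (8), the value of $P_h$ has the block $\alpha(r)I+\beta(r)R$, and its other components depend only on $r$. So $P_h$ is affine on each circle.

*Case (S), with full rank, one double singular value and all others simple.* This manifold is the preimage of the preceding one under the submersion $X\mapsto XX^*$. The derivative of this submersion multiplies the same plane $W$ by twice the double singular value, so $W$ is again complementary. For small $r$ the perturbed block is symmetric positive definite, and the same computation applies.

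*Case (S) with $e=d+1$, distinct singular values and $\sigma_d=0$.* This is an open part of the manifold of matrices of rank $d-1$. Its normal plane $W$ consists of the matrices supported in the entries $(d,d)$ and $(d,d+1)$. For $\omega\in W$ with $\|\omega\|=r$, formula (8) gives $P_h(u,X+\omega)=c(r)+\beta(r)(0,\omega)$, which is affine on the circle.

Lemma 4 now yields the assertion. □

**Remark 3** Apply Theorem 1 and Lemma 2 to the indicator of $\mathbb R^d_+$. This shows that the projection onto the semidefinite cone is stably rigid, which gives another proof of the semidefinite case of [4,16]. The theorem itself needs no smoothness, definability or reducibility of $\varphi$.

## 5 Aubin property and uniqueness at arbitrary critical points

By a *direct sum* we mean a function $h(y)=\sum_j h_j(y^j)$ of disjoint groups of variables. Its proximal map is the product of the maps $P_{h_j}$.

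**Theorem 2** (Locally single-valued critical points). *Let $F\in C^1$ and $g\in C^2$. Let $h$ be a finite direct sum of closed proper convex functions, each of which is*

- *(a) a function of one real variable;*
- *(b) the indicator of a closed convex set in $\mathbb R^2$ or of a closed convex cone in $\mathbb R^3$;*
- *(c) the indicator of $\{(y,s):\sum_i\theta_i(y_i)\le s\}$ with convex functions $\theta_i:\mathbb R\to\mathbb R$, or of a cone $\{(y,s):\|y\|_p\le s\}$ with $1\le p\le\infty$;*
- *(d) a spectral lift of a direct sum of functions of types (a)–(c); or*
- *(e) the indicator of a $C^2$-cone reducible set.*

*Then, at any point of its graph, $\Sigma$ has the Aubin property if and only if it is locally single-valued and Lipschitz.*

Type (b) contains the exponential cone and all three-dimensional power cones. Type (d) contains all Schatten $p$-norm cones and all trace functions $\operatorname{tr}\theta(X)$ with $\theta$ closed, proper and convex, for example $\operatorname{tr}(X\log X)$.

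The proof uses two reductions of dimension.

**Lemma 5** *The following statements hold, and they remain true with "isolating" in place of "stably rigid".*

1. *Let a closed convex set $K$ coincide near $\bar y$ with the epigraph of a convex function $\varphi:\mathbb R^k\to\mathbb R$, and let $0\ne\bar\lambda\in N_K(\bar y)$. If $P_\varphi$ is stably rigid, then so is $\Pi_K$ near $\bar y+\bar\lambda$.*
2. *Let $C\subset\mathbb R^{k+1}$ be a closed convex cone, let $\Pi_C(\bar z)$ have positive last coordinate, and put $D=\{y':(y',1)\in C\}$. If $\Pi_D$ is stably rigid, then so are $\Pi_C$ and $\Pi_{C^-}$ near $\bar z$.*

*Proof* In the first case, $\operatorname{gph}N_K$ is parametrized near $(\bar y,\bar\lambda)$ by

$$y=\big(P_\varphi\zeta,\ \varphi(P_\varphi\zeta)\big),\qquad\lambda=\mu\,(\zeta-P_\varphi\zeta,\,-1),\qquad\mu>0.$$

Here $\varphi(P_\varphi\zeta)=e_\varphi(\zeta)-\frac12\|\zeta-P_\varphi\zeta\|^2$, and the Moreau envelope $e_\varphi$ is $C^1$.

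In the second case, $\operatorname{gph}N_C$ is parametrized locally by

$$y=t\,(\Pi_D\zeta,\,1),\qquad\lambda=\big(\nu,\,-\langle\nu,\Pi_D\zeta\rangle\big),\qquad\nu=\zeta-\Pi_D\zeta,\quad t>0.$$

In both cases the parameters are smooth functions of $(y,\lambda)$, so Remark 1 applies. Finally, $\Pi_{C^-}=I-\Pi_C$ defines the same systems as $\Pi_C$. □

If $\bar z\ne0$, then at least one of $\Pi_C(\bar z)$ and $\Pi_{C^-}(\bar z)$ is nonzero. So, in suitable orthonormal coordinates, part 2 reduces every nonzero point to a section of $C$ or of $C^-$.

*Proof of Theorem 2* We first show that blocks of types (a)–(d) have stably rigid proximal maps. For brevity we call a set stably rigid if its projection is.

*Type (a).* This is Lemma 2.

*Polyhedral sets.* Near any of its points, a polyhedron coincides with a translate of a polyhedral cone, so it suffices to treat cones. A closed convex cone in $\mathbb R$ or $\mathbb R^2$ is linearly isomorphic to a product of intervals, and is stably rigid by Lemma 2. In $\mathbb R^k$ with $k\ge3$ we use induction. Lemma 5 applies at all nonzero points, and the origin is removable by Lemma 4.

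*Convex sets $K\subset\mathbb R^2$.* If $K$ has no interior, it is polyhedral. Otherwise, near each boundary point and in suitable coordinates, $K$ is the epigraph of a finite convex function of one variable. By Lemmas 2 and 5, $\Pi_K$ is stably rigid outside $K$. At $z\in K$ its directional derivative is the projection onto the polyhedral cone $T_K(z)$. Lemma 3 with $Z=K$ completes this case.

*Cones in $\mathbb R^3$.* Their sections, and those of their polars, are planar convex sets. So Lemma 5 applies at all nonzero points, and Lemma 4 removes the origin.

*Epigraphs of type (c).* The proximal map of $\sum_i\theta_i$ is stably rigid by Lemma 2, so Lemma 5 applies outside the epigraph. The tangent cones of the epigraph are polyhedral, and Lemma 3 applies.

*The $\ell_p$ cones.* For $p\in\{1,\infty\}$, or in dimension two, they are polyhedral. Otherwise the polar is the negative of the cone with the conjugate exponent. By Lemmas 4 and 5, it suffices to treat the unit ball $D$ of $\|\cdot\|_p$ for $1<p<\infty$. Its tangent cones are polyhedral, so by Lemma 3 it is enough to show that $\Pi_D$ is $C^1$ outside $D$.

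Let $\varphi(y)=\frac1p\sum_i|y_i|^p$. The map $y=P_\varphi(\zeta)$ is $C^1$. Its Jacobian $J$ is diagonal with entries in $[0,1]$, and $J_{ii}>0$ whenever $y_i\ne0$. Put $\nu=\zeta-y=D\varphi(y)$. For $z\notin D$, the projection $y=\Pi_D(z)$ is determined by

$$y+\mu\nu=z,\qquad\varphi(y)=1/p,\qquad\mu>0.$$

The Jacobian of these equations with respect to $(\zeta,\mu)$ is nonsingular, because $J+\mu(I-J)$ is positive definite and $\nu^*J(J+\mu(I-J))^{-1}\nu>0$. The implicit function theorem gives the claim.

*Type (d).* This follows from the preceding cases and Theorem 1.

Finally, the product of the sets of type (e) is $C^2$-cone reducible, so its projection is rigid by Remark 2. All other factors of $P_h$ are stably rigid. Hence $P_h$ is rigid, and the theorem follows from (5). □

For separable $h$, the theorem leads to a finite test. It extends the classical determinant condition for nonlinear programs [13,11] to arbitrary convex terms.

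Let $h(y)=\sum_{i=1}^m\theta_i(y_i)$ with closed proper convex $\theta_i$, and let $(\bar x,\bar\lambda)\in\Sigma(0)$. Put $\bar z=g(\bar x)+\bar\lambda$, and let $[\alpha_i,\beta_i]\subset[0,1]$ be the Clarke subdifferential of $P_{\theta_i}$ at $\bar z_i$. Define

$$A=DF(\bar x)+\sum_i\bar\lambda_iD^2g_i(\bar x),\qquad B=Dg(\bar x),\qquad M(J)=\begin{pmatrix}A&B^*(I-J)\\ B&-J\end{pmatrix}. \tag{9}$$

**Corollary 1** (Determinant test). *For separable $h$, the map $\Sigma$ has the Aubin property at $(0,(\bar x,\bar\lambda))$ if and only if the determinants $\det M(\operatorname{diag}s)$ with $s_i\in\{\alpha_i,\beta_i\}$ all have the same nonzero sign.*

*Proof* The determinant is affine in each $s_i$. So the sign condition is equivalent to nonsingularity on the box $\prod_i[\alpha_i,\beta_i]$. This implies strong regularity of (5) by Clarke's inverse function theorem [5].

Conversely, under the Aubin property, Theorem 2 shows that $\Phi$ has a local inverse with some Lipschitz constant $\kappa$. Fix $s$ in the box, a direction $(u,\zeta)$ and $\varepsilon>0$. Within distance $\varepsilon$ of $\bar z_i$ there are two points where the derivative of $P_{\theta_i}$ is within $\varepsilon$ of $\alpha_i$ and of $\beta_i$, respectively.

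Suppose $\zeta_i\neq0$. For all small $t>0$, the intermediate value theorem gives a base point between these two points at which the difference quotient with step $t\zeta_i$ is within $2\varepsilon$ of $s_i$. Letting $\varepsilon\to0$, we see that $M(\operatorname{diag}s)(u,\zeta)$ is a limit of difference quotients of $\Phi$ in the direction $(u,\zeta)$. Its norm is therefore at least $\|(u,\zeta)\|/\kappa$. □

The following example is in the spirit of those of Kummer [11, Ex. BE.4] and of Ma and Sun [16].

**Example 1** (The dimension bounds are sharp). Let

$$h(y)=\tfrac32\max\{y_1^2,y_2^2\},\qquad f(x)=-\|x\|^2,\qquad g(x)=x\in\mathbb R^2.$$

Then (5) reduces to $E(z):=z-3P_h(z)=a+2b$. The map $P_h$ is piecewise linear. It equals $(z_1/4,z_2)$ where $|z_1|\ge4|z_2|$, and it equals $\frac15(z_1+z_2)(1,1)$ on the cone spanned by $(4,1)$ and $(1,4)$. The other pieces follow by symmetry.

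All pieces of $E$ thus have determinant $-1/2$ or $-1/5$. So $E$ is coherently oriented, and hence regular [10]. However, for $a=(t,0)$ with $t>0$ and $b=0$, the three points $(t,0)$, $(-t,t)$ and $(-t,-t)$ are stationary. Therefore (a) fails for functions of two variables.

Next take $g(x)=x\in\mathbb R^4$ and

$$C=\{y:\ y_3,y_4\ge0,\ h(y_1,y_2)\le y_3y_4\},\qquad f(x)=x_3-x_1^2-x_2^2+\tfrac12(x_4-1)^2.$$

The set $C$ is a closed convex cone. Near $\bar x=(0,0,0,1)$ and $\bar\lambda=(0,0,-1,0)$, the KKT system is equivalent to

$$\Big(\frac{\mu}{y_4}(z-P_hz)-2P_hz,\ \ 1-\mu,\ \ y_4-1-\frac{\mu\,h(P_hz)}{y_4^2}\Big)=a-D^2f\,b.$$

By Proposition 1, at $(z,\mu,y_4)=(0,1,1)$ the left side may be replaced by $(E(z),1-\mu,y_4-1)$. So it is regular but not strongly regular, and (b) fails for cones in $\mathbb R^4$.

Dropping the fourth variable gives the same conclusion for the set $\operatorname{epi}h\subset\mathbb R^3$. This set is described by two smooth convex inequalities with a Slater point. Hence the equivalence asserted in section 5 of the preprint version of [12] needs more than the Mangasarian-Fromovitz condition.

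## 6 Isolated critical points and uniqueness at local minimizers

We now determine what remains true in the dimensions of Example 1.

**Lemma 6** *Every locally Lipschitz map of two real variables is isolating. The product of two isolating maps is isolating.*

*Proof* Let $Lx+E(z)$, with $z\in\mathbb R^2$, be a linear system that is regular at $(\bar x,\bar z)$. Its nearby Jacobians are nonsingular, so $L$ is injective. Factoring out the range of $L$ reduces the first claim to a map $E:\mathbb R^2\to\mathbb R^2$ that is regular at $\bar z$, say with $E(\bar z)=0$. This planar fact is due to Bates et al. [2]; we include a local proof.

Suppose that there are distinct zeros $z_j\to\bar z$. Fix three distinct unit vectors $e_1,e_2,e_3$ and a small $\delta>0$. Repeated use of (3) and the Arzelà-Ascoli theorem give, for large $j$, $\kappa$-Lipschitz arcs $\gamma_{ij}$ with

$$\gamma_{ij}(0)=z_j,\qquad E(\gamma_{ij}(t))=te_i\quad(0\le t\le\delta).$$

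Along a subsequence, $\gamma_{ij}(\delta)\to q_i$ for each $i$. Choose disjoint discs $D_i$ about $q_i$, so small that $E(D_i)$ misses the segments $[0,\delta e_k]$ with $k\ne i$. Then fix three large indices $j$.

For each $i$, the union of $D_i$ and the three sets $\gamma_{ij}((0,\delta])$ is arcwise connected, and these three unions are disjoint. So each of them, together with the three points $z_j$, contains a tripod with leaves $z_j$. The three tripods embed the graph $K_{3,3}$ in the plane, which is impossible.

For the second claim, let $Lx+E_1(z_1)+E_2(z_2)$ be a linear $(P_1\times P_2)$-system that is regular on a product of balls. At points of differentiability put

$$\Delta(z_1,z_2)=\det\,[\,L,\ DE_1(z_1),\ DE_2(z_2)\,].$$

For fixed $z_2$, the $P_1$-system $Lx+E_1(z_1)+DE_2(z_2)\zeta$ is regular throughout by Lemma 1, and hence discrete. By part 1 of Proposition 3, the sign of $\Delta$ does not depend on $z_1$. By symmetry it does not depend on $z_2$. Part 2 of Proposition 3 gives discreteness. □

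**Theorem 3** (Larger blocks). *Let $F\in C^1$ and $g\in C^2$. Let $h$ be a finite direct sum of closed proper convex functions, each of which is*

- *of one of the types in Theorem 2;*
- *a function of two real variables;*
- *the indicator of a closed convex set in $\mathbb R^3$ or of a closed convex cone in $\mathbb R^4$; or*
- *a function whose proximal map is directionally differentiable everywhere.*

*Suppose that $\Sigma$ has the Aubin property at $(0,(\bar x,\bar\lambda))$. Then $(\bar x,\bar\lambda)$ is an isolated point of $\Sigma(0)$. If moreover $F=Df$ and $\bar x$ is a local minimizer of $P(0)$, then $\Sigma$ is locally single-valued and Lipschitz there.*

*Proof* We first check that all blocks are isolating. For blocks of the first kind this was shown in section 5. For functions of two variables it is Lemma 6, and for the last kind it is Fusek's theorem [8].

A convex set in $\mathbb R^3$ without interior is, in suitable coordinates, the product of a planar set and a point. If it has interior, we use part 1 of Lemma 5 outside the set and Lemma 3 on the set; its tangent cones are stably rigid by section 5. For cones in $\mathbb R^4$ we then use part 2 of Lemma 5 and Lemma 4.

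By Lemma 6, $P_h$ is isolating. So the map $\Phi$ in (5) is discrete near $\bar w=(\bar x,\bar z)$, where $\bar z=g(\bar x)+\bar\lambda$. This proves the first assertion.

For the second, it suffices by Proposition 3 to show that $\operatorname{ind}(\Phi,\bar w)=\pm1$. As in [18], we pass to a Moreau envelope. With the notation (9), choose $\rho>0$ such that $A+\rho I$ is positive definite, and put

$$\Phi_\rho(x,z)=\Phi(x,z)+(\rho x,0).$$

We claim that every matrix in the Clarke Jacobian of $\Phi_\rho$ at $\bar w$ is nonsingular; compare [9, Thm. 3.1]. A kernel vector $(u,\zeta)$ satisfies

$$(A+\rho I)u+B^*(I-J)\zeta=0,\qquad Bu=J\zeta.$$

Here $J$ is a convex combination, with positive weights, of limits $J_i$ of Jacobians of $P_h$. All these matrices are symmetric with eigenvalues in $[0,1]$. From

$$\langle u,(A+\rho I)u\rangle+\langle\zeta,J(I-J)\zeta\rangle=0$$

we get $u=0$, and then $J\zeta=0$ and $B^*\zeta=0$. It follows that $J_1\zeta=0$, so $M(J_1)(0,\zeta)=0$. But $M(J_1)$ is a limit of Jacobians of the regular map $\Phi$, and so it is nonsingular. Hence $\zeta=0$, which proves the claim.

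By [5], the equation $\Phi_\rho(x,z)=(\rho v,b)$ defines a local homeomorphism $(v,b)\mapsto(x(v,b),z(v,b))$ near $(\bar x,0)$. In these coordinates $\Phi$ becomes

$$(v,b)\mapsto\big(\rho(v-x(v,b)),\ b\big).$$

Up to sign, its index is therefore the index of $v\mapsto\rho(v-x(v,0))$ at $\bar x$.

Take a small closed ball $O$ about $\bar x$. For $\lambda$ near $\bar\lambda$, the function $f+\langle\lambda,g\rangle+\frac\rho2\|\cdot-v\|^2$ is strongly convex on $O$. Together with the subgradient inequality for $h$, this shows that, for $v$ near $\bar x$, the point $x(v,0)$ is the unique minimizer in

$$e(v)=\min_{x\in O}\ f(x)+h(g(x))+\tfrac\rho2\|x-v\|^2.$$

Hence $e$ is $C^1$ near $\bar x$, with $De(v)=\rho(v-x(v,0))$. The point $\bar x$ is a local minimizer and an isolated critical point of $e$. A gradient has index $1$ at such a point [1], which completes the proof. □

**Remark 4** Taking $g(x)=x$ in Theorem 3 proves the conjecture of [7] for all functions $f+h$ with $f\in C^2$ and $h$ as in that theorem. The total dimension is arbitrary, and $h$ need not be definable or twice epi-differentiable.

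## References

1. H. Amann. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.*, 85:591–595, 1982.
2. S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9:1092–1127, 1999.
3. L. Chen, R. Chen, D. Sun and J. Zhu. Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. *SIAM J. Optim.*, 35, 2025.
4. L. Chen, R. Chen, D. Sun and L. Zhang. Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. *Math. Program.*, published online 2025.
5. F.H. Clarke. On the inverse function theorem. *Pacific J. Math.*, 64:97–102, 1976.
6. A.L. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.*, 6:1087–1105, 1996.
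7. D. Drusvyatskiy, B.S. Mordukhovich and T.T.A. Nghia. Second-order growth, tilt stability, and metric regularity of the subdifferential. *J. Convex Anal.*, 21:1165–1192, 2014.
8. P. Fusek. Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$ functions. *Optimization*, 49:425–446, 2001.
9. H. Gfrerer and J.V. Outrata. Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684, 2026.
10. M.S. Gowda and R. Sznajder. On the Lipschitzian properties of polyhedral multifunctions. *Math. Program.*, 74:267–278, 1996.
11. D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization*. Kluwer, Dordrecht, 2002.
12. D. Klatte and B. Kummer. Aubin property and uniqueness of solutions in cone constrained optimization. *Math. Methods Oper. Res.*, 77:291–304, 2013. Preprint version of June 2012.
13. M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson, ed., *Analysis and Computation of Fixed Points*, 93–138. Academic Press, New York, 1980.
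14. L. Kuntz and S. Scholtes. Structural analysis of nonsmooth mappings, inverse functions, and metric projections. *J. Math. Anal. Appl.*, 188:346–386, 1994.
15. A.S. Lewis. Group invariance and convex matrix analysis. *SIAM J. Matrix Anal. Appl.*, 17:927–949, 1996.
16. J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194, version of August 2026.
17. O. Martio, S. Rickman and J. Väisälä. Topological and metric properties of quasiregular mappings. *Ann. Acad. Sci. Fenn. Ser. A I*, 488, 1971.
18. W. Ouyang and A. Milzarek. From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164, 2026.
19. S. Rickman. *Quasiregular Mappings*. Springer, Berlin, 1993.
20. R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
21. J. Väisälä. Discrete open mappings on manifolds. *Ann. Acad. Sci. Fenn. Ser. A I*, 392, 1966.
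22. E.H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, 237–424. Academic Press, New York, 1971.
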